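# On the memory needed to circumvent the curse of dimensionality in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares neural network estimates with about $n^{d^*/(2p+d^*)}$ weights achieve, up to logarithmic factors, the rate $n^{-2p/(2p+d^*)}$ in $p$-smooth generalized hierarchical interaction models of order $d^*$, whatever the input dimension $d$. We ask whether a training algorithm with a comparable amount of memory can do the same.

We consider all estimates which read the data $T$ times in a fixed order and keep $s$ bits between consecutive observations. Running time is unrestricted, and no unproven hardness assumption is used. For uniform design, Gaussian noise and sufficiently large $d$, we show that achieving the above rate uniformly over the model requires $T\cdot s\ge n^{\beta-O(d^*/d)}$, where $\beta=1$ for $p\le 1$ and $\beta=(2p+d^*/p)/(2p+d^*)$ for $p>1$. For $p\le1$ and one pass we determine the optimal exponent of the risk as a function of the memory, up to $O(d^*/d)$: storing as many raw observations as possible is essentially optimal.

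*AMS classification:* Primary 62G08; secondary 62C20, 68Q32.

*Key words and phrases:* curse of dimensionality, memory constraints, minimax lower bounds, neural networks, nonparametric regression, stochastic gradient descent.

## 1 Introduction

### 1.1 Nonparametric regression

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where
$$Y=m(X)+\zeta, \tag{1}$$
$X$ is uniformly distributed on $[0,1]^d$, and $\zeta$ is standard normal and independent of $X$. We measure the quality of an estimate $m_n$ on a class $\mathcal M$ of regression functions by
$$\mathcal R(m_n,\mathcal M)=\sup_{m\in\mathcal M}\mathbf E\int_{[0,1]^d}|m_n(x)-m(x)|^2\,dx .$$
A lower bound in model (1) carries over to every larger class of distributions.

### 1.2 Curse of dimensionality

For $p$-smooth regression functions the best possible rate is $n^{-2p/(2p+d)}$ (Stone (1982)). This is very slow for large $d$, so structural assumptions are needed.

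Kohler and Krzyżak (2017) introduced *generalized hierarchical interaction models* of order $d^*$. A model of level $0$ is a function of $d^*$ linear forms in $x$. A model of level $l+1$ is a finite sum of terms $g(f_1(x),\dots,f_{d^*}(x))$, where the $f_j$ are models of level $l$. If all the functions involved are $p$-smooth and the outer ones are Lipschitz continuous, the optimal exponent becomes $2p/(2p+d^*)$.

### 1.3 Neural networks

Kohler and Krzyżak (2017) for $p\le 1$, and Bauer and Kohler (2019) for all $p$, showed that least squares over multilayer sigmoidal networks attains this exponent. Their networks have only
$$O\big(n^{d^*/(2p+d^*)}\big) \tag{2}$$
weights. For ReLU networks and more general compositions see Schmidt-Hieber (2020), Kohler and Langer (2021) and Nagler and Langer (2026).

These results concern global or nearly global minimizers of the empirical risk. They do not say how such a minimizer is found (cf. the discussion in Wu and Maggioni (2026)). In practice a network is trained by sweeping through the data, and between two observations the algorithm remembers little more than the current weights. Analyses of gradient descent such as Kohler and Krzyżak (2022) use networks which are much larger than (2). It is natural to ask whether this is necessary.

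Known hardness results for learning networks, e.g., Daniely and Vardi (2021) and Chen et al. (2022), concern running time in growing dimension. They rest on cryptographic assumptions or are restricted to statistical query algorithms.

### 1.4 Estimation with bounded memory

In classical smoothness classes memory is not an obstacle. A partitioning estimate needs only a sum and a count for each cell. For Sobolev ellipsoids, Zhang and Simon (2022) obtain the optimal rate in one pass, with hardly more memory than is needed to write down the estimate. Memory restrictions in linear regression were studied by Steinhardt and Duchi (2015) and Sharan, Sidford and Valiant (2019).

The work closest to ours concerns parities. Raz (2016) proved that learning can require much more memory than describing the target. Kol, Raz and Tal (2017) and Garg, Raz and Tal (2018) extended this to sparse parities and other problems. Two later results are particularly relevant.

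- Garg, Kothari, Liu and Raz (2021) showed, for one pass, that labels with small bias $\varepsilon$ increase the memory requirement by a factor $1/\varepsilon$. The sample size grows like $1/\varepsilon^2$, and they conjectured that the memory needed for parity learning does too.
- Lyu, Tal, Wu and Yang (2023) extended the bound of Raz to any constant number of passes.

For other models, bounds for many passes were derived from communication complexity by Dagan and Shamir (2018) and Dudeja and Hsu (2024).

### 1.5 Main results in this article

We show that hierarchical models behave very differently from classical smoothness classes. Suppose an estimate makes $T$ passes over the data in a fixed order and uses $s$ bits of memory. Let $d$ be large. Up to corrections of order $1/d$ in the exponents, its worst case risk over $p$-smooth models of order $d^*$ and level $2$ is at least
$$(T\cdot s)^{-\frac{2p}{2p+d^*}}\quad\text{if }p\le 1,\qquad\qquad (T\cdot s)^{-\frac{2p^2}{2p^2+d^*}}\quad\text{if }p>1 .$$
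For $T=1$ the first bound is attained, up to a logarithmic factor, by storing observations until the memory is full and ignoring the rest. For $p>1$ we do not prove a matching upper bound.

For example, let $p=2$, $d^*=1$ and $d\ge 200$. The least squares network of Bauer and Kohler (2019) has the rate $n^{-4/5+o(1)}$. Any algorithm whose memory is within a factor $n^{o(1)}$ of the size of this network, and which makes $n^{o(1)}$ passes, has worst case risk at least $n^{-1/5-o(1)}$.

The proof rests on a general lower bound for learning from weakly biased data (Theorem 3). It has the factor $1/\varepsilon^2$ and holds for any number of passes. In regression $\varepsilon$ is a negative power of $n$, so the factor $1/\varepsilon^2$ is needed to get the right exponent. To our knowledge, the earlier bounds for parities have neither of these two features.

### 1.6 Notation

We write $[n]=\{1,\dots,n\}$, $|A|$ for the cardinality of $A$, and $\|\cdot\|_2$ for the norm of $L_2([0,1]^d)$. The constants $c_1,c_2,\dots$ are positive and depend only on the parameters $p,r,C,d^*,d$ of the function class.

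### 1.7 Outline

Section 2 states the main results. Section 3 applies them to the training of neural networks. The proofs are in Section 4.

## 2 Nonparametric regression estimation with bounded memory

Let $p=q+\sigma$ with an integer $q\ge0$ and $0<\sigma\le1$. Let $\mathcal H_k(p,C)$ be the set of all $f:\mathbb R^k\to\mathbb R$ whose partial derivatives of orders $0,\dots,q$ are bounded by $C$ in absolute value, and whose partial derivatives of order $q$ are Hölder continuous with exponent $\sigma$ and constant $C$.

**Definition 1.** *Let $p>0$, $r\ge 1$, $C>0$, $1\le d^*\le d$ and $D=\lfloor d/d^*\rfloor$. For $x\in\mathbb R^d$ let $x_{(1)},\dots,x_{(D)}$ be the first $D$ consecutive blocks of $d^*$ components of $x$. The class $\mathcal M(p,r)$ consists of all functions*
$$m(x)=\sum_{j=1}^{2^D}g_j\Big(\sum_{k=1}^D f_{j,k}(x_{(k)})\Big),\qquad g_j\in\mathcal H_1(r,C),\quad f_{j,k}\in\mathcal H_{d^*}(p,C).$$

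For $r=\max\{p,1\}$ these functions are $p$-smooth generalized hierarchical interaction models of order $d^*$ and level $2$. Together with (1) they satisfy the assumptions of Theorem 1 in Bauer and Kohler (2019). Indeed, the $f_{j,k}(x_{(k)})$ have level $0$, and the inner sums are formed at level $1$ using a smooth compactly supported function which equals the identity on $[-C,C]$.

**Definition 2.** *An **estimate with $T$ passes and $s$ bits of memory** is given by an initial state $V_{1,0}\in\{0,1\}^s$, measurable update maps $u_{t,i}$ with values in $\{0,1\}^s$, and a map $\Phi$ from $\{0,1\}^s$ to functions on $[0,1]^d$. For $t=1,\dots,T$ and $i=1,\dots,n$ it computes*
$$V_{t,i}=u_{t,i}\big(V_{t,i-1},(X_i,Y_i)\big),\qquad V_{t+1,0}=V_{t,n},$$
*and it returns $m_n=\Phi(V_{T,n})$. The initial state and all maps may depend on a random seed which is independent of the data.*

Neither the seed nor the time and space needed to evaluate the maps is charged. Our main result is as follows.

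**Theorem 1.** *Assume (1) and let $\mathcal M(p,r)$ be as in Definition 1. There exist $c_1>0$ and $n_0$, depending only on $p,r,C,d^*,d$, such that for all $n\ge n_0$, all $T,s\in\mathbb N$ and every estimate $m_n$ with $T$ passes and $s$ bits of memory,*
$$\mathcal R(m_n,\mathcal M(p,r))\ \ge\ c_1\cdot\min\Big\{\big(T\cdot s\cdot n^{5/D}\big)^{-\frac{2pr}{2pr+d^*}},\ \ n^{-\frac{10pr}{d^*D}}\Big\}. \tag{3}$$

Since $d^*D>d/2$, the second term in (3) has an exponent of order $1/d$ and suffers from the curse of dimensionality. An estimate which does better than this term is limited by the first one, in which $T\cdot s$ takes the place of the sample size.

The following elementary upper bound serves for comparison.

**Theorem 2.** *Assume (1) and $r\ge\max\{1,p/d^*\}$. For all $n,s\ge2$ there is an estimate with one pass and $s$ bits of memory such that*
$$\mathcal R(m_n,\mathcal M(p,r))\le c_2\cdot\min\{n,\ s/\log s\}^{-\frac{2p}{2p+d^*}} .$$

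The first term in (3) is the smaller one as soon as $T\cdot s\ge n^{10pr/(d^*D)}$. Hence the two theorems give the following.

**Corollary 1.** *Let $r=1$, $p\le d^*$ and $10p/(d^*D)\le\mu\le1$. Let $\mathcal R_n$ be the infimum of $\mathcal R(m_n,\mathcal M(p,1))$ over all estimates with one pass and $\lceil n^\mu\rceil$ bits of memory. Then*
$$n^{-(\mu+5/D)\cdot\frac{2p}{2p+d^*}-o(1)}\ \le\ \mathcal R_n\ \le\ n^{-\mu\cdot\frac{2p}{2p+d^*}+o(1)} .$$

**Remark 1.** With $s$ bits, every function in the class of Corollary 1 can be described up to a squared error of order $s^{-2p/d^*}$. For large $d$, the error which can be learned with $s$ bits is only about $s^{-2p/(2p+d^*)}$, even if the sample size is a large power of $s$.

**Remark 2.** Corollary 1 covers the setting of Bauer and Kohler (2019) for $p\le1$. It also covers $1<p\le d^*$ when the univariate outer functions are only required to be Lipschitz continuous.

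For $r=p>1$ a gap remains. As $d\to\infty$, our bounds place the exponent of the memory needed for the optimal rate in one pass between $(2p+d^*/p)/(2p+d^*)$ and $1$. The two values approach each other as $p\to1$ and as $p\to\infty$.

**Remark 3.** Theorem 1 is a minimax statement, so the unfavourable regression function may depend on $n$. The order of the observations must be the same in all passes; reshuffling between passes is not covered. Memory is counted in bits because a single exact real number could store the whole sample.

## 3 Application to the training of neural networks

Consider a training algorithm which keeps $W_n$ numbers, each with $n^{o(1)}$ bits, and makes $T_n$ passes over the data in a fixed order. The numbers include the weights and all auxiliary quantities, such as momenta and partial sums of gradients. This is an estimate in the sense of Definition 2 with $s=W_n\cdot n^{o(1)}$.

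Examples are online and cyclic stochastic gradient descent, with or without mini-batches, momentum or adaptive step sizes. Full gradient descent is another example, with one pass for each step. Architecture, activation function, loss and random initialization are arbitrary.

**Corollary 2.** *Let $r=\max\{p,1\}$ and $\beta=\frac{2p+d^*/r}{2p+d^*}$, and let $m_n$ be computed by such an algorithm.*

**a)** *If $D>5r(2p+d^*)/d^*$ and $\mathcal R(m_n,\mathcal M(p,r))\le n^{-\frac{2p}{2p+d^*}+o(1)}$, then*
$$T_n\cdot W_n\ \ge\ n^{\beta-5/D-o(1)} .$$

**b)** *If $D\ge 10pr(2p+d^*)/(d^*)^2$, if $W_n$ is of the order (2) and if $T_n=n^{o(1)}$, then*
$$\mathcal R(m_n,\mathcal M(p,r))\ \ge\ n^{-\left(\frac{d^*}{2p+d^*}+\frac5D\right)\cdot\frac{2pr}{2pr+d^*}-o(1)} .$$

**Proof.** In a), the condition on $D$ makes the second term in (3) polynomially larger than the assumed risk. So the risk is at least $c_1$ times the first term, and solving for $T\cdot s$ gives the claim.

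In b), we may enlarge the memory so that $n^{d^*/(2p+d^*)}\le T\cdot s\le n^{d^*/(2p+d^*)+o(1)}$. By the condition on $D$, the first term in (3) is then the smaller one. □

Thus for $p\le1$ and large $d$, a network trained in $n^{o(1)}$ passes can reach the optimal rate only if the algorithm keeps almost as many numbers as there are observations.

A network of size (2) needs polynomially many passes, for large $d$, whenever $2p+d^*/r>d^*$. This condition holds if $p\le 1$, if $d^*\le 2p$, or if $d^*\le 7$. For $p=2$, $d^*=1$ and $d\ge200$, part a) requires at least $n^{0.675-o(1)}$ passes, and part b) gives the bound $n^{-1/5-o(1)}$ of Section 1.5.

## 4 Proofs

### 4.1 Outline of the proof of Theorem 1

We reduce regression to the following finite problem. Let $\Theta$ and $\mathcal Z$ be finite sets, and let $\pi$ be the uniform distribution on $\Theta$. Let $\xi:\Theta\times\mathcal Z\to\{-1,1\}$ satisfy $\sum_{z}\xi(\theta,z)=0$ for every $\theta$. Under $\mathbf P$, the parameter $\theta$ has distribution $\pi$, and given $\theta$ the observations $Z_1,\dots,Z_n$ are independent with
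$$\mathbf P\{Z_i=z\mid\theta\}=\frac{1+\varepsilon\,\xi(\theta,z)}{|\mathcal Z|}.$$
Define the correlation of two parameters by
$$\rho(\theta,\theta')=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\xi(\theta,z)\,\xi(\theta',z).$$

**Theorem 3.** *Let $n\ge2$ and $h=\lceil\log_2n\rceil$. Let $\tau\ge\log(100nh)$ be an integer and set $R=4h\tau$. Let $T,s\in\mathbb N$, $S=T\cdot s$ and $\varepsilon>0$. Assume that, for independent $\theta,\theta'$ with distribution $\pi$,*
$$\big(\mathbf E\,\rho(\theta,\theta')^R\big)^{1/R}\le(200nh)^{-2}, \tag{4}$$
*and that*
$$\varepsilon^2h^2(S+R)\le10^{-6}R. \tag{5}$$
*Suppose a deterministic algorithm with $T$ passes over $Z_1,\dots,Z_n$ and $s$ bits of memory always returns a set $\mathcal C\subseteq\Theta$ with $\pi(\mathcal C)\le e^{-R}$. Then $\mathbf P\{\theta\in\mathcal C\}\le 1/4$.*

To prove this we arrange the observations in a binary tree of intervals. To each interval we attach a list of about $S+R$ of its observations. We then show that, given this list and the states at the two ends of the interval, the remaining observations contribute a factor of at least almost $1$ to the likelihood.

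When two intervals are merged, their lists are joined and shortened again. Only short lists are ever shortened, so the likelihood of the discarded part can be approximated by a polynomial of degree less than $R$. Exceptional probabilities grow by a factor $e^{2\tau}$ per level, and there are only $h$ levels.

We use two known devices. The shortening step (Lemma 2) is a version of the density-restoring partition of Göös, Pitassi and Watson (2017), in the form of spread families (Alweiss et al. (2021), Kupavskii and Zakharov (2024)). Moment conditions like (4) are used for statistical query bounds by Brennan et al. (2021).

In Sections 4.2 and 4.3 the assumptions of Theorem 3 are in force. Let $\mathbf P_0$ be the measure under which $\theta,Z_1,\dots,Z_n$ are independent and uniformly distributed, and let $\mathbf E_0$ be its expectation. We write $\mathbf E_\theta$ for integration over $\theta$ alone with respect to $\pi$. For $I\subseteq[n]$ and $F\subseteq[n]\times\mathcal Z$ set
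$$\mathcal D_I=\{(i,Z_i):i\in I\},\qquad \xi_F=\prod_{(i,z)\in F}\xi(\theta,z),\qquad L_F=\prod_{(i,z)\in F}\big(1+\varepsilon\,\xi(\theta,z)\big).$$
Then $L_{\mathcal D_{[n]}}$ is the density of $\mathbf P$ with respect to $\mathbf P_0$. Finally, put
$$\gamma=\frac1{64nh},\qquad \ell=2(S+R),\qquad \eta_I=\frac{|I|}{16nh}.$$

### 4.2 Discarding observations

**Lemma 1.** *Let $u:\Theta\to\mathbb R$ satisfy $\mathbf E_\theta|u|\le1$ and $|u|\le e^R$. Then for $1\le j\le R$,*
$$\frac1{|\mathcal Z|^j}\sum_{z_1,\dots,z_j\in\mathcal Z}\Big|\mathbf E_\theta\Big\{u(\theta)\prod_{i=1}^j\xi(\theta,z_i)\Big\}\Big|\le\gamma^j .$$

**Proof.** By the Cauchy–Schwarz inequality, the square of the left-hand side is at most $\mathbf E\{u(\theta)u(\theta')\rho(\theta,\theta')^j\}$. The weight $|u(\theta)u(\theta')|$ has expectation at most $1$ and is bounded by $e^{2R}$. By Hölder's inequality and (4), the last expression is therefore at most
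$$\big(\mathbf E\{|u(\theta)u(\theta')|\,\rho(\theta,\theta')^R\}\big)^{j/R}\le\Big(\frac{e}{200nh}\Big)^{2j}\le\gamma^{2j}.\qquad\square$$

Let $F$ be a random subset of $[n]\times\mathcal Z$ and let $H$ be a random variable, both functions of $Z_1,\dots,Z_n$. We call $F$ *spread given $H$* if
$$\mathbf P_0\{G\subseteq F\mid H\}\le(2/|\mathcal Z|)^{|G|}\qquad\text{for all }G\subseteq[n]\times\mathcal Z .$$

**Lemma 2.** *Let $B$ and $A^+\subseteq\mathcal D_{[n]}$ be functions of $Z_1,\dots,Z_n$, where $B$ takes at most $2^{2S}$ values. Then there is a set $A\subseteq A^+$, which is a function of $(B,A^+)$, such that $A^+\setminus A$ is spread given $(B,A)$ and*
$$\mathbf P_0\{|A|>\ell\}\le e^{-R}.$$

**Proof.** Fix a value $b$ of $B$ and start with the event $\Omega=\{B=b\}$. As long as $\Omega$ is not empty, choose a set $G^*\subseteq[n]\times\mathcal Z$ which maximizes
$$\kappa(G)=(|\mathcal Z|/2)^{|G|}\cdot\mathbf P_0\big(\Omega\cap\{G\subseteq A^+\}\big).$$
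Put $A=G^*$ on the cell $\Omega\cap\{G^*\subseteq A^+\}$, and remove this cell from $\Omega$.

Since $\kappa(G^*)\ge\kappa(\emptyset)=\mathbf P_0(\Omega)>0$, the cell is not empty. So the procedure terminates. No set is chosen twice, hence the cell equals $\{B=b,A=G^*\}$. For $G$ disjoint from $G^*$, the inequality $\kappa(G^*\cup G)\le\kappa(G^*)$ is the spread condition on this cell. For all other $G$ the condition is trivial.

Any fixed $G$ is contained in $\mathcal D_{[n]}$ with $\mathbf P_0$-probability at most $|\mathcal Z|^{-|G|}$, so $\kappa(G)\le2^{-|G|}$. At the first step with $|G^*|>\ell$ we thus have $\mathbf P_0(\Omega)\le\kappa(G^*)\le2^{-\ell}$. It follows that $\mathbf P_0\{B=b,|A|>\ell\}\le2^{-\ell}$. Summing over $b$ gives the bound $2^{2S-\ell}=4^{-R}$. □

By (5) we have $\varepsilon\le10^{-3}$. Set $\lambda=\operatorname{artanh}\varepsilon\le2\varepsilon$ and
$$U_F=\lambda\sum_{(i,z)\in F}\xi(\theta,z),\qquad \bar L_F=(\cosh\lambda)^{-|F|}\min\{e^{U_F},e^\tau\}.$$
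Since $L_F=(\cosh\lambda)^{-|F|}e^{U_F}$, we have $0\le\bar L_F\le\min\{L_F,e^\tau\}$. The next lemma shows that a short spread list can be discarded at almost no cost.

**Lemma 3.** *Let $I\subseteq[n]$ be nonempty, and let $F\subseteq\mathcal D_I$ be spread given $H$, with $|F|\le2\ell$. Then*
$$\mathbf P_0\big\{\mathbf E_0\{\bar L_F\mid H,\theta\}<1-\eta_I\big\}\le2e^{-R}.$$

**Proof.** Set $v=2\ell\lambda^2$. By (5) and $R=4h\tau$,
$$v\le16\varepsilon^2(S+R)\le 256\cdot10^{-6}\cdot\tau^2/R\le e^{-6}\tau^2/R. \tag{6}$$
If $U$ is $\lambda$ times a sum of at most $2\ell$ independent uniform signs, then its odd moments vanish, and Khintchine's inequality gives
$$\mathbf E\,U^{2j}\le\frac{(2j)!}{j!}\,(v/2)^j\le(2jv)^j . \tag{7}$$

*Step 1: Approximation by a polynomial.* Let
$$P_F=(\cosh\lambda)^{-|F|}\sum_{j=0}^{R-1}\frac{U_F^j}{j!}.$$
We claim that
$$|\bar L_F-P_F|\le e^{2\tau}(U_F/\tau)^R . \tag{8}$$
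For $|U_F|\le\tau$ this follows from Taylor's formula and $\tau^R/R!\le e^\tau$. For $|U_F|>\tau$, both $\bar L_F$ and $|P_F|$ are at most $e^\tau(U_F/\tau)^R$, because $R$ is even. Since $2\le e^\tau$, (8) follows.

Using $\xi^2=1$, expand $U_F^R$ as a linear combination of the $\xi_G$ with $G\subseteq F$ and $|G|\le R$. The coefficients are the Walsh–Fourier coefficients of $U^R$, with $U$ as in (7). So they are bounded in absolute value by $\mathbf E\,U^R\le(Rv)^{R/2}$. Since $F$ does not depend on $\theta$, Lemma 1 with $u=1$ yields
$$\mathbf E_0U_F^R\le(Rv)^{R/2}\sum_{J\subseteq[n],\,|J|\le R}\mathbf E_0\big|\mathbf E_\theta\,\xi_{\mathcal D_J}\big|\le(Rv)^{R/2}(1+\gamma)^n\le2(Rv)^{R/2}.$$
Together with (6) and (8) this gives $\mathbf E_0|\bar L_F-P_F|\le2e^{2\tau-3R}\le e^{-2R}$. By Markov's inequality,
$$\mathbf P_0\big\{\mathbf E_0\{|\bar L_F-P_F|\mid H,\theta\}>e^{-R}\big\}\le e^{-R}. \tag{9}$$

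*Step 2: The coefficients of the polynomial.* Expand in the same way
$$P_F=\sum_{G\subseteq F,\,|G|<R}a(F,G)\,\xi_G .$$
Every power of $U_F$ has nonnegative coefficients, and the full exponential series gives $L_F=\sum_{G\subseteq F}\varepsilon^{|G|}\xi_G$. Hence $0\le a(F,G)\le\varepsilon^{|G|}$. For the constant coefficient, (7) and $v\le e^{-6}R$ imply
$$1-a(F,\emptyset)\le\sum_{j\ge R/2}\frac{(v/2)^j}{j!}\le e^{v/2}\Big(\frac{ev}{R}\Big)^{R/2}\le e^{-2R}.$$

*Step 3: The nonconstant terms.* Fix a value of $H$. By Step 2,
$$\mathbf E_0\{P_F\mid H,\theta\}\ge1-e^{-2R}+\Delta(\theta),\qquad\text{where }\ \Delta(\theta)=\sum_{1\le|G|<R}b_G\,\xi_G$$
and $b_G=\mathbf E_0\{a(F,G)1_{\{G\subseteq F\}}\mid H\}$. The number $b_G$ vanishes unless the elements of $G$ have distinct indices in $I$. Since $F$ is spread given $H$,
$$0\le b_G\le(2\varepsilon/|\mathcal Z|)^{|G|}\le|\mathcal Z|^{-|G|}.$$

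Suppose that $E=\{\theta:\Delta(\theta)<-2|I|\gamma\}$ has $\pi(E)\ge e^{-R}$. Then Lemma 1 applies to $u=1_E/\pi(E)$ and gives
$$2|I|\gamma<|\mathbf E_\theta\{u\Delta\}|\le\sum_{j\ge1}\binom{|I|}{j}\gamma^j\le e^{|I|\gamma}-1\le2|I|\gamma ,$$
a contradiction. So $\pi(E)<e^{-R}$ for every value of $H$.

Now $\theta$ is independent of $H$ under $\mathbf P_0$. Using (9), we obtain outside an event of probability at most $2e^{-R}$
$$\mathbf E_0\{\bar L_F\mid H,\theta\}\ge1-2|I|\gamma-2e^{-R}\ge1-\eta_I .$$
The last step uses $2|I|\gamma=\eta_I/2$ and $e^{R}\ge100nh$. □

### 4.3 Proof of Theorem 3

Split $[n]$ into two intervals whose lengths differ by at most one, and continue until all intervals are singletons. This gives a binary tree of height $h$. For an interval $I=\{a+1,\dots,b\}$ let
$$B_I=(V_{t,a},V_{t,b})_{t=1,\dots,T}$$
record the states in which the algorithm enters and leaves $I$ in each pass. It takes at most $2^{2S}$ values.

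**Lemma 4.** *Let $I$ have the children $I_1$ and $I_2$. Under $\mathbf P_0$ and given $(B_{I_1},B_{I_2})$, the sets $\mathcal D_{I_1}$ and $\mathcal D_{I_2}$ are independent, and $\mathcal D_{I_j}$ has the same distribution as given $B_{I_j}$ alone $(j=1,2)$.*

**Proof.** For a value $w=(w_t,w_t')_{t\le T}$ of $B_I$ define two events.

- $\mathrm{In}_I(w)$ is the event that, for each $t$, the updates of pass $t$ on $I$ transform $w_t$ into $w'_t$. It depends only on $\mathcal D_I$.
- Run the algorithm, but in each pass $t$ skip $I$ and resume from the state $w_t'$. Then $\mathrm{Out}_I(w)$ is the event that this run arrives at $I$ in the state $w_t$ for each $t$. It depends only on the observations outside $I$.

Induction on $t$ shows that $\{B_I=w\}=\mathrm{In}_I(w)\cap\mathrm{Out}_I(w)$. So the distribution of $\mathcal D_I$ given $B_I=w$ is its distribution given $\mathrm{In}_I(w)$. The same holds for $I_1$ and $I_2$.

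A possible value $(w^1,w^2)$ of $(B_{I_1},B_{I_2})$ determines the value $w$ of $B_I$, and
$$\{B_{I_1}=w^1,B_{I_2}=w^2\}=\mathrm{In}_{I_1}(w^1)\cap\mathrm{In}_{I_2}(w^2)\cap\mathrm{Out}_I(w).$$
The three events on the right depend on disjoint sets of observations, which proves the claim. □

**Proof of Theorem 3.** *Step 1: The lists.* For a singleton $I$ put $A_I=\mathcal D_I$. For an interval $I$ with children $I_1,I_2$, let $A_I$ be the set given by Lemma 2 for $B=B_I$ and $A^+=A_{I_1}\cup A_{I_2}$, and put
$$F_I=(A_{I_1}\cup A_{I_2})\setminus A_I .$$
Then $F_I$ is spread given $(B_I,A_I)$. For every interval of the tree we have $\mathbf P_0\{|A_I|>\ell\}\le e^{-R}$.

Both $B_{I_1}$ and $B_{I_2}$ are functions of $(B_I,\mathcal D_I)$. By induction, $A_I$ is a function of $(B_I,\mathcal D_I)$ as well. Define
$$\Gamma_I=\mathbf E_0\{L_{\mathcal D_I\setminus A_I}\mid B_I,A_I,\theta\}.$$
For a singleton, $\Gamma_I=1$. Otherwise
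$$L_{\mathcal D_I\setminus A_I}=L_{\mathcal D_{I_1}\setminus A_{I_1}}\cdot L_{\mathcal D_{I_2}\setminus A_{I_2}}\cdot L_{F_I}.$$
Condition first on $(B_{I_1},B_{I_2},A_{I_1},A_{I_2},\theta)$, which determines $B_I$, $A_I$ and $F_I$. By Lemma 4 we get
$$\Gamma_I=\mathbf E_0\{\Gamma_{I_1}\Gamma_{I_2}L_{F_I}\mid B_I,A_I,\theta\}. \tag{10}$$

*Step 2: A lower bound for $\Gamma_I$.* Put $q_I=1$ for singletons and $q_I=q_{I_1}q_{I_2}(1-2\eta_I)$ otherwise. We show by induction that if the subtree rooted at $I$ has height at most $j$, then
$$\mathbf P_0\{\Gamma_I<q_I\}\le\delta_j:=e^{2\tau j-R}. \tag{11}$$
This is clear for singletons. For the induction step let
$$N_I=\{\Gamma_{I_1}<q_{I_1}\}\cup\{\Gamma_{I_2}<q_{I_2}\}\cup\{|F_I|>2\ell\}.$$
The last event implies $|A_{I_1}|>\ell$ or $|A_{I_2}|>\ell$. So $\mathbf P_0(N_I)\le2\delta_{j-1}+2e^{-R}\le4\delta_{j-1}$.

Let $F=F_I$ if $|F_I|\le2\ell$, and $F=\emptyset$ otherwise. Then $F$ is spread given $H=(B_I,A_I)$. From (10) and $\bar L_F\le\min\{L_F,e^\tau\}$ we obtain
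$$\Gamma_I\ge q_{I_1}q_{I_2}\Big(\mathbf E_0\{\bar L_F\mid H,\theta\}-e^\tau\,\mathbf P_0\{N_I\mid H,\theta\}\Big).$$
By Lemma 3, the first term in the bracket is below $1-\eta_I$ with probability at most $2e^{-R}$. By Markov's inequality, the second term exceeds $\eta_I$ with probability at most $4e^\tau\delta_{j-1}/\eta_I\le64nh\,e^\tau\delta_{j-1}$. Since $e^\tau\ge100nh$, these two probabilities sum to at most $e^{2\tau}\delta_{j-1}$. This proves (11).

The inner nodes of the tree lie on $h$ levels, and the intervals of one level are disjoint. So their $\eta_I$ sum to at most $1/16$, and $q_{[n]}\ge7/8$. Since $\delta_h=e^{-2\tau h}$, we conclude that
$$\mathbf P_0\{\Gamma_{[n]}<7/8\}\le e^{-2\tau}. \tag{12}$$

*Step 3: Conclusion.* Let $F=A_{[n]}$ if $|A_{[n]}|\le\ell$, and $F=\emptyset$ otherwise. Every random subset of $\mathcal D_{[n]}$ is spread given a constant. Hence Lemma 3 yields
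$$\mathbf E_0\bar L_F\ge\tfrac{15}{16}(1-2e^{-R})\ge0.9 .$$
The output $\mathcal C$ is a function of $B_{[n]}$. Under $\mathbf P_0$ it is independent of $\theta$, so $\mathbf P_0\{\theta\in\mathcal C\}\le e^{-R}$. Using (12) we get
$$\begin{aligned}
\mathbf P\{\theta\notin\mathcal C\}&=\mathbf E_0\big\{1_{\{\theta\notin\mathcal C\}}L_{\mathcal D_{[n]}}\big\}=\mathbf E_0\big\{1_{\{\theta\notin\mathcal C\}}\,\Gamma_{[n]}\,L_{A_{[n]}}\big\}\\
&\ge\tfrac78\Big(\mathbf E_0\bar L_F-e^\tau\,\mathbf P_0\big\{\theta\in\mathcal C\ \text{ or }\ \Gamma_{[n]}<\tfrac78\ \text{ or }\ |A_{[n]}|>\ell\big\}\Big)\\
&\ge\tfrac78\big(0.9-3e^{-\tau}\big)\ \ge\ \tfrac34 .\qquad\square
\end{aligned}$$

**Remark 4.** For parities of arbitrary subsets of $K$ variables we have $\rho=1_{\{\theta=\theta'\}}$, so $R$ can be taken of order $K/\log n$. If $K/\log^3 n$ is large and $\varepsilon\log n$ is small, Theorem 3 shows that $T\cdot s$ must be at least of order $K/(\varepsilon^2\log^3n)$. This has the dependence on $\varepsilon$ conjectured by Garg et al. (2021), but not the conjectured factor $K^2$.

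### 4.4 Proof of Theorem 1

Set $S=T\cdot s$, $h=\lceil\log_2n\rceil$ and
$$M=\Big\lceil\max\Big\{\big(S\,n^{5/D}\big)^{\frac1{2pr+d^*}},\ n^{\frac5{d^*D}}\Big\}\Big\rceil,\qquad N=M^{d^*}.$$
It suffices to bound the risk from below by a constant times $M^{-2pr}$.

*Step 1: A finite subclass.* Let $\psi:\mathbb R^{d^*}\to[0,1]$ be infinitely differentiable, not identically zero, with compact support in $(0,1)^{d^*}$. Let $\mathcal A=\{0,\dots,M-1\}^{d^*}$ and $\Theta=\{-1,1\}^{[D]\times\mathcal A}$. For $\theta\in\Theta$ and $k\in[D]$ put
$$f_k(u)=c_3M^{-p}\sum_{a\in\mathcal A}\theta_{k,a}\,\psi(Mu-a).$$
The summands have disjoint supports. So $\pm f_k\in\mathcal H_{d^*}(p,C)$ if $c_3\le1$ is small enough (cf. the proof of Theorem 3.2 in Györfi et al. (2002)).

With $\omega=M^p/c_3$ and $\alpha=c_4M^{-pr}$ define
$$m_\theta(x)=\alpha\prod_{k=1}^D\sin\big(\omega f_k(x_{(k)})\big)
=\sum_{e\in\{-1,1\}^D}\frac{\alpha\, e_1\cdots e_D}{2^D}\cos\Big(\omega\sum_{k=1}^De_kf_k(x_{(k)})-\frac{D\pi}2\Big).$$
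The outer functions in this sum belong to $\mathcal H_1(r,2\alpha\omega^r)$. Hence $m_\theta\in\mathcal M(p,r)$ if $c_4\le1$ is small enough.

For $x\in[0,1)^d$ let $a_k(x)=\lfloor Mx_{(k)}\rfloor\in\mathcal A$, taken componentwise, and $\mathbf a(x)=(a_1(x),\dots,a_D(x))$. Since the sine is odd,
$$m_\theta(x)=\alpha\,\Psi(x)\,\chi_\theta(\mathbf a(x)),$$
where
$$\chi_\theta(\mathbf a)=\prod_{k=1}^D\theta_{k,a_k},\qquad\Psi(x)=\prod_{k=1}^D\sin\psi\big(Mx_{(k)}-a_k(x)\big)\in[0,1].$$

Put $\mathcal Z=\mathcal A^D\times\{-1,1\}$ and $\xi(\theta,(\mathbf a,y))=y\,\chi_\theta(\mathbf a)$. Then
$$\rho(\theta,\theta')=\prod_{k=1}^D\rho_k,\qquad\rho_k=\frac1N\sum_{a\in\mathcal A}\theta_{k,a}\theta'_{k,a}.$$
Moreover, with $c_5=(\int\sin^2\psi)^D$,
$$\|m_\theta-m_{\theta'}\|_2^2=2c_5\alpha^2\big(1-\rho(\theta,\theta')\big).$$

For a function $f$ let $\mathcal C(f)=\{\theta:\|f-m_\theta\|_2^2<c_5\alpha^2/4\}$. Any two elements of $\mathcal C(f)$ satisfy $\rho>1/2$, and therefore $|\rho_1|>1/2$. Fixing one of them and applying Hoeffding's inequality gives
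$$\pi(\mathcal C(f))\le2e^{-N/8}. \tag{13}$$

*Step 2: The assumptions of Theorem 3.* Set $\varepsilon=4\alpha\sqrt h$ and $\Lambda=16\,(200nh)^{4/D}$. Let $R=4h\tau$ be the largest multiple of $4h$ not exceeding $N/\Lambda$.

By the definition of $M$,
$$N\ge n^{5/D},\qquad\alpha^2\le n^{-10pr/(d^*D)},\qquad\alpha^2S\le N\,n^{-5/D}.$$
Hence there is an $n_0$, not depending on $S$, such that for $n\ge n_0$
$$\tau\ge\log(100nh),\qquad R\ge\frac N{2\Lambda},\qquad\alpha^2h^3\le10^{-8},\qquad\alpha^2h^3S\le10^{-8}\frac N\Lambda .$$
It follows that $\varepsilon^2h^2(S+R)=16\alpha^2h^3(S+R)\le48\cdot10^{-8}R$, which gives (5).

The $\rho_k$ are independent averages of $N$ uniform signs. By Khintchine's inequality,
$$(\mathbf E\,\rho^R)^{1/R}\le(R/N)^{D/2}\le(200nh)^{-2},$$
which is (4). Finally, $N\ge16R$ and (13) give $\pi(\mathcal C(f))\le e^{-R}$ for every $f$.

*Step 3: Simulation of the regression data.* Given $Z=(\mathbf a,y)$, generate $(X',Y')$ as follows, without knowledge of $\theta$.

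1. Draw $X'$ uniformly from $\{x\in[0,1)^d:\mathbf a(x)=\mathbf a\}$ and put $\mu=\alpha\Psi(X')$.
2. Put $Q=|\mu+\zeta'|$, where $\zeta'$ is an independent standard normal variable.
3. Draw a sign $y'$ with conditional mean $\min\{1,\tanh(\mu Q)/\varepsilon\}$ and put $Y'=Q\,y\,y'$.

Compare this with $(X,Y)$ from (1) with $m=m_\theta$. The pairs $(X,|Y|)$ and $(X',Q)$ have the same distribution. Given that this pair equals $(x,t)$, the sign of $Y$ has mean $\chi_\theta(\mathbf a(x))\tanh(\alpha\Psi(x)t)$. If $t\le4\sqrt h$, then $\tanh(\alpha\Psi(x)t)\le\varepsilon$, and the sign of $Y'$ has the same mean.

Since $\mathbf P\{Q>4\sqrt h\}\le2e^{-9h/2}\le1/(4n)$, the simulated and the true sample of size $n$ are within total variation distance $1/4$.

Apply $m_n$ to the simulated sample. Condition on the seed of $m_n$ and on the auxiliary random numbers used for each index $i$. Then $(X_i',Y_i')$ is a fixed function of $Z_i$, the same in each pass. So $\mathcal C(m_n)$ is the output of a deterministic algorithm with $T$ passes over $Z_1,\dots,Z_n$ and $s$ bits of memory.

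By Theorem 3, $\theta\in\mathcal C(m_n)$ has probability at most $1/4$ for the simulated sample. For the true sample it therefore has probability at most $1/2$. Consequently
$$\mathcal R(m_n,\mathcal M(p,r))\ge\frac12\cdot\frac{c_5\alpha^2}4=\frac{c_4^2c_5}8\,M^{-2pr}.\qquad\square$$

### 4.5 Proof of Theorem 2

We use two standard facts.

First, on a bounded cube, $\mathcal H_k(p,C)$ has a $\delta$-net in the supremum norm whose log-cardinality is $O(\delta^{-k/p})$ (Kolmogorov and Tikhomirov (1959)). The $g_j$ are Lipschitz continuous and $1/r\le d^*/p$. So $\mathcal M(p,r)$ contains a $\delta$-net $\mathcal F$ with $\log|\mathcal F|\le c_6\delta^{-d^*/p}$.

Second, suppose that $m$ and the functions in a finite class $\mathcal F$ are bounded by a fixed constant. Then the least squares estimate over $\mathcal F$, based on $\nu$ observations from (1), has risk at most a constant times
$$\min_{f\in\mathcal F}\|f-m\|_2^2+\frac{1+\log|\mathcal F|}{\nu}$$
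(Lemma 4 in Schmidt-Hieber (2020)). With $\delta=\nu^{-p/(2p+d^*)}$ this is $O(\nu^{-2p/(2p+d^*)})$.

It remains to store $\nu\ge2$ observations. Let $b=\lceil2/\min\{p,1\}\rceil$, and partition $[0,1]^d\times[-\nu,\nu]$ into cubes of side length $\nu^{-b}$. For $i\le\nu$ record the cube containing $(X_i,Y_i)$, or an arbitrary cube if $|Y_i|>\nu$. This takes at most $c_7\,\nu\log\nu$ bits, where we may assume $c_7\ge2$. At the end, use the seed to draw a uniformly distributed point from each recorded cube, and apply the least squares estimate to these points.

The density of $(X,Y)$ is $\varphi(y-m(x))$, where $\varphi$ is the standard normal density and $m$ is Hölder continuous with exponent $\min\{p,1\}$. So each redrawn point is within total variation distance $O(\nu^{-2})$ of a true observation. The loss is bounded, hence the risk changes by $O(1/\nu)$.

Now take $\nu=\min\{n,\lfloor s/(c_7\log s)\rfloor\}$. If this is less than $2$, then $s$ is bounded by a constant and the zero estimate suffices. □
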